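# Importance Weights Learned from Held-out Errors Are Not Ignored: The Implicit Bias of Bi-level GDRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level GDRO trains a classifier against an adversary that reweights groups according to their held-out errors. Since interpolating classifiers are known to ignore importance weights, it was proposed together with a tempered loss that turns weights into margins. We ask where the method converges when the loss is *not* tempered and, as in practice, the adversary moves after every epoch. We show that the weights then create the margins by themselves. For linear classifiers, any number of groups and any constant step sizes, the last iterate interpolates the training set and equalizes the group errors at rate $O(\log\log t/\log t)$, up to the accuracy of the held-out estimates. This requires that the groups be substitutes and that the training samples interfere weakly. If the support vectors are also stable, the limit is a weighted max-margin classifier that does not depend on the step sizes. On high-dimensional Gaussian mixtures this limit is exactly orthogonal to the spurious features. When those features dominate, it has the smallest worst group error of all weighted max-margin classifiers. Any positive lower bound on the weights removes the effect, and can move the limiting worst group error from near 0 to near 1.

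## 1 Introduction

Group distributionally robust optimization (GDRO) seeks a model that performs well on every group. It is usually run as a game in which an adversary chooses importance weights and a learner minimizes the weighted loss [Sagawa et al., 2019]. On separable data this approach meets a known obstacle. Gradient descent on the logistic loss converges in direction to the max-margin classifier [Soudry et al., 2018], whatever fixed positive weights are used [Xu et al., 2021]. The same holds for time-varying weights that stay bounded away from zero [Zhai et al., 2023, Baek et al., 2025].

The work in [Martinez Gil et al., 2024] makes two changes to GDRO. The first, Bi-level GDRO, lets the adversary use errors on held-out data, and is meant to improve generalization. The second, TempLoss, divides each group's margins by its weight, and is meant to make the learner respond to the weights. Their theory treats the two changes separately. The game is analyzed with a learner assumed to be an approximate oracle, and the learner is analyzed with the weights held fixed.

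Their experiments instead alternate one epoch of training with one adversarial update, and deploy the final model. In these experiments the first change already brings most of the gain on Waterbirds: worst group error falls from 33.8% to 16.5% without TempLoss, and to 10.1% with it. This raises a question. *Is the gain of the untempered method only an effect of finite training, or does a held-out adversary change the limit of gradient descent?*

**Main contributions.** We show that it changes the limit, and we identify the new one.

- On any separable data, an interpolating limit with no held-out point on its boundary is supported only by the groups with the worst held-out error. This typically excludes the max-margin classifier (Proposition 3.1).
- Under a substitutes condition, the last iterate interpolates and equalizes the group errors at an explicit rate (Theorem 3.4). We use no oracle, averaging, regularization or small step size.
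- With stable support vectors, the iterates converge to the classifier that TempLoss would give with error-equalizing temperatures (Theorem 3.7).
- We verify all assumptions on Gaussian mixtures with spurious features, and show that the limit is minimax among TempLoss solutions when those features dominate (Theorem 5.1).

## 2 Problem Setting

Consider binary classification with a fixed representation $\phi$ and a set $\mathcal G$ of $k$ groups. The training samples are $z_i=y_i\phi(x_i)\in\mathbb R^d$, $i\in[n]$, with groups $g_i$. We write $i\in g$ when $g_i=g$. Every group has a sample, and some $\theta$ satisfies $z_i^T\theta>0$ for all $i$. The training margin and population error of group $g$ are

$$m_g(\theta)=\min_{i\in g}z_i^T\theta,\qquad \epsilon_g(\theta)=\Pr[Y\theta^T\phi(X)\le0\mid G=g].$$

For $q\in\mathbb R^k$, the weighted max-margin classifier is

$$\hat\theta(q)=\arg\min\{\|\theta\|^2:\ z_i^T\theta\ge q_{g_i}\ \forall i\}.$$

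TempLoss with fixed weights $Q$ converges in direction to $\hat\theta(Q)$ [Martinez Gil et al., 2024, Proposition 3.9]. The ordinary max-margin classifier is $\hat\theta(\mathbf 1)$.

We study the untempered game, started from $\theta^0=0$ and uniform $Q^0$. With $u_\pm=\max\{\pm u,0\}$, round $t$ is

$$\theta^{t+1}=\theta^t+\sum_i a_i^tz_i,\qquad \frac1B\le\frac{a_i^t}{Q^t_{g_i}\exp(-(z_i^T\theta^t)_+)}\le B,\tag{1}$$

$$Q_g^{t+1}\propto Q_g^t\exp(\eta\,\hat\epsilon_g^{\,t+1}),\qquad \sum_gQ_g^{t+1}=1.\tag{2}$$

Here $\eta>0$ and $B\ge1$ are arbitrary constants. The adversary's estimates $\hat\epsilon_g^{\,t}\in[0,1]$ satisfy $|\hat\epsilon_g^{\,t}-\epsilon_g(\theta^t)|\le\zeta$ for all $g$ and $t$.

Eq.(1) covers a gradient step of any constant size on the importance-weighted logistic loss, because $\frac12e^{-u_+}\le(1+e^u)^{-1}\le e^{-u_+}$. It also covers an epoch of minibatch SGD without replacement, in any order, because $\theta$ moves a bounded distance within an epoch. Eq.(2) is the adversary of [Martinez Gil et al., 2024] for the worst group objective. Their relaxed objective adds a *floor* $Q_g^t\ge\gamma_g>0$, which we consider in Section 3.4.

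Two difficulties separate this game from earlier analyses.

**D1. The weights may vanish or oscillate.** Nothing in Eq.(2) keeps $Q^t$ away from zero or makes it converge.

**D2. The adversary reacts late.** It responds to cumulative errors, so it can favor a group long after that group has become the best one. Such delays make the last iterate of multiplicative weights fail to converge even in bilinear zero-sum games [Bailey and Piliouras, 2018].

## 3 Methodology

Throughout, $C$ denotes a positive constant that may change between occurrences. It depends on the training set, on $\eta$ and $B$, and on the constants in the assumptions, but never on $t$ or $\zeta$. All proofs are in Appendix A.

### 3.1 Identifying the possible limits

We start with a result that needs no further assumption on the data.

**Proposition 3.1.** *Let $\hat\epsilon^{\,t}$ be the group errors of $\theta^t$ on a fixed held-out set. Suppose $\theta^t/\|\theta^t\|\to\bar\theta$, where $m_g(\bar\theta)>0$ for all $g$ and no held-out point lies on the decision boundary of $\bar\theta$. Let $S$ be the set of groups with the largest held-out error at $\bar\theta$. Then*

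$$\bar\theta=\arg\min\{\|\theta\|^2:\ z_i^T\theta\ge m_{g_i}(\bar\theta)\ \text{ whenever } g_i\in S\}.$$

Thus the ordinary max-margin classifier cannot be such a limit if it needs a support vector from any group that is not a worst group. The harder task is to prove that a limit exists.

### 3.2 Convergence

The iterates lie in the cone $\mathcal K=\{\sum_i\alpha_iz_i:\alpha\ge0\}$. Our first assumption says that training on one group lowers the standing of every other group relative to the average.

**Assumption 3.2 (Substitutes).** There are Lipschitz, positively 1-homogeneous scores $\psi_g:\mathcal K\to\mathbb R$, with $\sum_g\lambda_g\psi_g\equiv0$ for some $\lambda_g>0$, and constants $\kappa\ge1$ and $c\in(0,1]$, such that:

(i) if $\theta\ne0$ and $\psi_g(\theta)\ge\psi_h(\theta)$, then
$$\frac{\psi_g(\theta)-\psi_h(\theta)}{\kappa\|\theta\|}\le\epsilon_h(\theta)-\epsilon_g(\theta)\le\kappa\,\frac{\psi_g(\theta)-\psi_h(\theta)}{\|\theta\|};$$

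(ii) $\psi_g(\theta+az_i)-\psi_g(\theta)\le a\,(\mathbf 1[i\in g]-c)$ for all $\theta\in\mathcal K$, $a\ge0$, $i$ and $g$.

A natural candidate for $\psi_g$ is a multiple of $\|\theta\|(\sum_h\lambda_h\epsilon_h-\epsilon_g)$, with $\sum_h\lambda_h=1$. The condition concerns only relative performance, so a sample may still help all groups. It is modeled on gross substitutability in price adjustment [Arrow et al., 1959].

**Assumption 3.3 (Weak interference).**
$$\rho:=\max_j\sum_i\frac{(z_i^Tz_j)_-}{\|z_i\|^2}<c.$$

This places no restriction on positive correlations between samples. Define

$$\xi_t=\zeta+\frac{\log\log t}{\log t}.$$

**Theorem 3.4.** *Under Assumptions 3.2 and 3.3, for all $t\ge16$,*

$$\max_g\epsilon_g(\theta^t)-\min_g\epsilon_g(\theta^t)\le C\xi_t,\qquad \min_iz_i^T\theta^t\ge\Big(\frac1C-C\xi_t\Big)\log t.$$

The proof handles D1 by working with the cumulative weights

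$$W_g^t=1+\sum_{s<t}Q_g^s,$$

and handles D2 with the following property of the adversary, which holds against any learner.

**Lemma 3.5.** *Let $S$ be a nonempty proper subset of $\mathcal G$ and let $\omega\in(0,1]$. Suppose $\hat\epsilon_g^{\,s}\le\hat\epsilon_h^{\,s}-\omega$ for all $g\in S$, $h\notin S$ and $t<s\le t'$. Then some $g\in S$ satisfies $W_g^{t'}\le(C/\omega)\,W_g^t$.*

A sample of group $g$ receives almost no gradient once its margin exceeds $\log W_g^t$. The adversary's delay can be long, but for one of the favored groups it raises this threshold by only $\log(C/\omega)$. The best groups therefore cannot pull far ahead together.

### 3.3 Generalization

All iterates lie in the span of the training samples, where linear classifiers have VC dimension at most $n$. Take an independent held-out set with at least $\bar n$ samples per group. By the uniform convergence bound for VC classes [Wainwright, 2019], with probability at least $1-\delta$ we may take

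$$\zeta=O\Big(\sqrt{(n+\log(k/\delta))/\bar n}\Big)$$

for all rounds at once. Our results therefore cover a single held-out set that is reused indefinitely, even though its empirical errors are discontinuous in $\theta$.

### 3.4 Importance weights as margins

To identify the limit we use the dual description of $\hat\theta$. For $v\in\mathbb R_+^k$ let

$$Z(v)=\Big\{\sum_i\alpha_iz_i:\ \alpha\ge0,\ \sum_{i\in g}\alpha_i=v_g\ \forall g\Big\},$$

and let $\Theta(v)$ be the point of least norm in $Z(v)$. This is the weighted max-margin classifier whose multipliers sum to $v_g$ on group $g$.

**Assumption 3.6 (Stable support).** $\Theta$ agrees with a linear map on the cone $\Gamma=\{v\in\mathbb R_+^k:v_g\ge\frac c2\|v\|_1\ \forall g\}$.

This holds, for example, when every sample is a support vector throughout $\Gamma$. In that case $\Theta(v)$ is the projection of any point of $Z(v)$ onto the orthogonal complement of the within-group differences $z_i-z_j$.

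**Theorem 3.7.** *Under Assumptions 3.2, 3.3 and 3.6, there is $q\in(0,1]^k$ with $\max_gq_g=1$ such that $\hat\theta(q)$ has the same population error on every group and, for all $t\ge16$,*

$$\Big\|\frac{\theta^t}{\log t}-\hat\theta(q)\Big\|+\max_g\Big|\frac{\log W_g^t}{\log t}-q_g\Big|\le C\sqrt{\xi_t}.$$

*The vector $q$ depends only on the training set and the functions $\epsilon_g$.*

When $\zeta=0$, the average weight of group $g$ up to round $t$ is $t^{q_g-1+o(1)}$. The adversary thus stores the temperatures in the *decay exponents* of its weights. Since the errors of $\hat\theta(q)$ are equal, $q/\|q\|_1$ is also a rest point of Eq.(2) against a learner that runs TempLoss to convergence in every round. One untempered run reaches the same classifier.

A floor prevents this decay.

**Corollary 3.8.** *Suppose $\rho<1$, and let Eq.(1) be run with any weights $Q_g^t\in[\gamma_g,1]$, where all $\gamma_g>0$. Then $\theta^t/\log t\to\hat\theta(\mathbf 1)$.*

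This agrees with the known results for bounded weights, and we include it only for comparison. It is the case $k=1$ of Theorem 3.7: merge all groups, replace $B$ by $B/\min_g\gamma_g$, and take $\psi\equiv0$ and $c=1$.

## 4 Related Work

The fading effect of importance weights was observed by [Byrd and Lipton, 2019] and proved for fixed weights by [Xu et al., 2021]. The closest results to ours are those of [Zhai et al., 2023], who treat dynamic reweighting, including GDRO, and conclude that it has the implicit bias of ERM. They require weights bounded away from zero, as do [Baek et al., 2025]. Cyclic and random schedules over groups also lead to the ordinary max-margin classifier [Jung et al., 2025]. We show that a standard adversary fed with held-out errors leaves this regime, and we determine where it goes.

Other works change the limit by changing the loss, through polynomial tails [Wang et al., 2021] or multiplicative logit corrections [Kini et al., 2021, Lu et al., 2022, Martinez Gil et al., 2024]. The dimension regime of Section 5 comes from [Chatterji and Long, 2021]. In that regime, [Behnia et al., 2022] bound the worst group error of such corrections and show that all samples are support vectors; see also [Hsu et al., 2021] and the sharp rates of [Lai and Muthukumar, 2024]. Those error bounds concern two groups, corrections chosen in advance, and spurious features no stronger than the core features. Theorem 5.1 has none of these three restrictions.

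Giving the two players separate datasets goes back to [Cotter et al., 2019]. Guarantees derived from no-regret learning, including Theorem 3.3 of [Martinez Gil et al., 2024], follow [Chen et al., 2017] in assuming an oracle and returning a mixture of the iterates. Ours concern the final iterate of gradient descent.

Several tools are borrowed. Proposition 3.1 uses the passage from directional convergence to optimality conditions of [Gunasekar et al., 2018]. The map $\Theta$ extends the convex hull view of support vector machines [Bennett and Bredensteiner, 2000]. Our uniqueness and minimax arguments adapt the comparison used for gross substitutes by [Arrow et al., 1959].

## 5 Results on Gaussian Mixtures

Let $k\ge2$, and let $z\sim\mathcal N(\mu_g,I_d)$ in group $g$, with $\mu_g=\mu+\nu_g$. The *core* direction $\mu$ is orthogonal to the *spurious* directions $\nu_g$, and $\sum_g\lambda_g\nu_g=0$ for some $\lambda_g>0$. For constants $M$ and $b\in(0,1]$ we assume

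$$\|\mu_g\|\le M,\qquad\|\mu\|^2\ge bM^2,\qquad\nu_g^T\nu_h\le-bM^2\quad(g\ne h).$$

The usual spurious correlation model is $k=2$ with $\nu_1=-\nu_2$. Group $g$ has $n_g\ge n_{\min}\ge1$ independent training samples, and $\Phi$ is the standard normal distribution function.

**Theorem 5.1.** *There is $C_b$, depending only on $b$, with the following property. Suppose*

$$M^2\ge C_b\log(n/\delta),\qquad d\ge C_b\max\{nM^2,\ n^2\log(n/\delta)\}.$$

*Then, with probability at least $1-\delta$, Assumptions 3.2, 3.3 and 3.6 hold, and the limit in Theorem 3.7 satisfies the following.*

*(a) $\nu_g^T\hat\theta(q)=0$ for every $g$, and*
$$\max_g\epsilon_g(\hat\theta(q))\le\Phi\Big(-\|\mu\|^2\sqrt{n_{\min}/(8d)}\Big).$$

*Suppose also that the spurious features dominate, meaning $\mu_g^T\mu_h\le-bM^2$ for $g\ne h$. Then:*

*(b) $\max_g\epsilon_g(\hat\theta(q))\le\max_g\epsilon_g(\hat\theta(Q))$ for every nonzero $Q\in\mathbb R_+^k$.*

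*(c) Every group with $n_g\le bn/4$ has $\epsilon_g(\hat\theta(\mathbf 1))\ge\Phi\big(bM^2\sqrt{n/(32d)}\big)$.*

For example, take $\nu_1=-\nu_2$ with $\|\nu_1\|=2\|\mu\|$, so that $M^2=5\|\mu\|^2$ and $b=1/5$. Let the minority hold 5% of the samples, and let $M^2=d^{3/4}$ with $d\to\infty$. With exact error estimates, the limiting worst group error of the untempered game tends to 0. With any positive floor it tends to 1, by (c) and Corollary 3.8.

## 6 Conclusions and Limitations

A held-out adversary does more than improve generalization. Under our assumptions it changes the implicit bias of the ordinary logistic loss, and finds error-equalizing margins in a single run. For the worst group objective, tempering is then unnecessary in the limit. For the relaxed objective, the untempered method returns to the ordinary max-margin classifier.

Our analysis covers linear binary classifiers without momentum or weight decay. The rates are logarithmic, as is usual for constant step sizes, and the constants depend on the instance and grow exponentially with $k$. Tempering may therefore still help at practical horizons. Some condition such as Assumption 3.2 is needed for equalization, since one group may be easier than another for every classifier. Equal errors need not be minimax in general, and we prove minimaxity only in Theorem 5.1(b). We do not know whether the direction converges for Gaussian mixtures with arbitrary means.

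## References

[Arrow et al., 1959] Arrow, K. J., Block, H. D., and Hurwicz, L. On the stability of the competitive equilibrium, II. *Econometrica*.

[Baek et al., 2025] Baek, B., Song, M., and Yun, C. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303.

[Bailey and Piliouras, 2018] Bailey, J. P. and Piliouras, G. Multiplicative weights update in zero-sum games. *EC*.

[Behnia et al., 2022] Behnia, T., Wang, K., and Thrampoulidis, C. On how to avoid exacerbating spurious correlations when models are overparameterized. arXiv:2206.12739.

[Bennett and Bredensteiner, 2000] Bennett, K. P. and Bredensteiner, E. J. Duality and geometry in SVM classifiers. *ICML*.

[Byrd and Lipton, 2019] Byrd, J. and Lipton, Z. What is the effect of importance weighting in deep learning? *ICML*.

[Chatterji and Long, 2021] Chatterji, N. S. and Long, P. M. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*.

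[Chen et al., 2017] Chen, R., Lucier, B., Singer, Y., and Syrgkanis, V. Robust optimization for non-convex objectives. arXiv:1707.01047.

[Cotter et al., 2019] Cotter, A., et al. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*.

[Gunasekar et al., 2018] Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Implicit bias of gradient descent on linear convolutional networks. arXiv:1806.00468.

[Hsu et al., 2021] Hsu, D., Muthukumar, V., and Xu, J. On the proliferation of support vectors in high dimensions. *AISTATS*.

[Jung et al., 2025] Jung, H., Cho, H., and Yun, C. Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*.

[Kini et al., 2021] Kini, G. R., Paraskevas, O., Oymak, S., and Thrampoulidis, C. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*.

[Lai and Muthukumar, 2024] Lai, K.-W. and Muthukumar, V. Sharp analysis of out-of-distribution error for "importance-weighted" estimators in the overparameterized regime. arXiv:2405.06546.

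[Lu et al., 2022] Lu, Y., Ji, W., Izzo, Z., and Ying, L. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745.

[Martinez Gil et al., 2024] Martinez Gil, N., Bertran, M., and Sapiro, G. Achieving group distributional robustness and minimax group fairness with interpolating classifiers. *AISTATS*.

[Sagawa et al., 2019] Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. Distributionally robust neural networks for group shifts. arXiv:1911.08731.

[Soudry et al., 2018] Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*.

[Wainwright, 2019] Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press.

[Wang et al., 2021] Wang, K. A., Chatterji, N. S., Haque, S., and Hashimoto, T. Is importance weighting incompatible with interpolating classifiers? arXiv:2112.12986.

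[Xu et al., 2021] Xu, D., Ye, Y., and Ruan, C. Understanding the role of importance weighting for deep learning. arXiv:2103.15209.

[Zhai et al., 2023] Zhai, R., Dan, C., Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. *ICLR*.

## A Proofs

### A.1 Preliminaries

Write $R=\max_i\|z_i\|$, $u_i^t=z_i^T\theta^t$ and $w_g^t=\log W_g^t\ge0$. The accumulated coefficients are

$$\alpha_i^t=\sum_{s<t}a_i^s,\qquad A_g^t=\sum_{i\in g}\alpha_i^t,\qquad \mathbf A^t=(A_g^t)_g,\qquad A^t=\sum_gA_g^t.$$

One round adds at most $B$ to $\alpha_i^t$ and at most $nB$ to $A^t$. For a window of rounds $[t,t']$, the symbol $\Delta$ denotes the value at $t'$ minus the value at $t$. Iterating Assumption 3.2(ii) gives

$$\psi_g(\theta+y)\le\psi_g(\theta)+v_g-c\|v\|_1\qquad(\theta\in\mathcal K,\ y\in Z(v)).\tag{3}$$

**Lemma A.1.** *For $t\ge2$, both $A^t$ and $\|\theta^t\|$ lie between $C^{-1}\log t$ and $C\log t$.*

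*Proof.* By separability, the convex hull of the $z_i$ is at some distance $R_0>0$ from the origin, so $R_0A^t\le\|\theta^t\|\le RA^t$. Each round before $t$ adds at least $B^{-1}e^{-R^2A^t}$ to the total, hence $BA^te^{R^2A^t}\ge t$. Together with $A^t\ge A^1\ge1/B$, this gives the lower bound.

For the upper bound, Eq.(1) gives $a_i^s(u_i^s-\log t)\le B/t$. Therefore

$$R_0^2(A^t)^2\le\|\theta^t\|^2=\sum_{s<t}\Big(2\sum_ia_i^su_i^s+\|\theta^{s+1}-\theta^s\|^2\Big)\le2A^t\log t+2nB+nBR^2A^t.\qquad\square$$

### A.2 Proof of Proposition 3.1

The held-out errors are eventually constant. For $g\notin S$, the weight $Q_g^t$ therefore decays geometrically and $A_g^t$ stays bounded.

Now let $i\in g$ satisfy $z_i^T\bar\theta>m_g(\bar\theta)$, and let $j\in g$ attain $m_g(\bar\theta)$. Both margins are eventually positive, so $a_i^t/a_j^t\le B^2\exp(-(z_i-z_j)^T\theta^t)\to0$. Since $A^t\to\infty$, we get $\alpha_i^t=o(A^t)$.

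Any limit point of the bounded sequence $\alpha^t/\|\theta^t\|$ thus writes $\bar\theta$ as a nonnegative combination of samples with $g_i\in S$ and $z_i^T\bar\theta=m_{g_i}(\bar\theta)$. These are the KKT conditions of the stated convex program. $\square$

### A.3 Proof of Lemma 3.5

Let $Q_S^s=\sum_{g\in S}Q_g^s$ and $F^s=-\log(1-Q_S^s)\ge0$, so that $F^0\le\log k$. Let $p^s$ be the $Q^s$-weighted average of $\exp(\eta\hat\epsilon_g^{\,s+1})$ over $S$, divided by the corresponding average over the complement of $S$. By Eq.(2),

$$F^{s+1}-F^s=\log\big(1+Q_S^s(p^s-1)\big)\le Q_S^s(p^s-1).$$

We always have $p^s\le e^\eta$, and $p^s\le e^{-\eta\omega}$ for $t\le s<t'$. Summing and using $F^{t'}\ge0$,

$$(1-e^{-\eta\omega})\sum_{t\le s<t'}Q_S^s\le\log k+(e^\eta-1)\sum_{s<t}Q_S^s.$$

Let $g$ maximize $W_g^t$ over $S$. The right side is at most $CW_g^t$. By concavity, the left side is at least $\omega(1-e^{-\eta})\Delta W_g$. $\square$

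### A.4 Proof of Theorem 3.4

Define the *deficit* of group $g$ as

$$D_g^t=\sum_{i\in g}\frac{(w_g^t-u_i^t)_+}{\|z_i\|^2}.$$

For a window $[t,t']$, let $r_i=\sum_j\Delta\alpha_j(z_i^Tz_j)_-/\|z_i\|^2$ and $r_g=\sum_{i\in g}r_i$. Then $\sum_gr_g\le\rho\,\Delta A$, and

$$u_i^{s'}-u_i^s\ge\|z_i\|^2(\alpha_i^{s'}-\alpha_i^s-r_i)\qquad(t\le s\le s'\le t').\tag{4}$$

**Lemma A.2.** *For every window and every group,*

$$D_g^{t'}\le D_g^t+r_g-\Delta A_g+C(1+\Delta w_g).\tag{5}$$

*If moreover $\Delta w_g>\Lambda$ for some $\Lambda\ge\max\{1,\log(2BA^{t'})\}$, then*

$$D_g^{t'}\le r_g+C\Lambda.\tag{6}$$

*Proof.* Fix $i\in g$. The rounds $s<t'$ with $u_i^s\ge w_g^{t'}$ add at most $B\sum_{s<t'}Q_g^s/W_g^{t'}\le B$ to $\alpha_i$ in total. We claim that

$$(w_g^{t'}-u_i^{t'})_+\le(w_g^t-u_i^t)_++\Delta w_g+\|z_i\|^2(r_i-\Delta\alpha_i+2B).$$

If $u_i^s\ge w_g^{t'}$ for all $s\in[t,t']$, the left side is zero and $\Delta\alpha_i\le B$, so the claim holds. Otherwise, let $s$ be the last round in $[t,t']$ with $u_i^s<w_g^{t'}$. The left side is at most $w_g^{t'}-u_i^s$, and $\alpha_i^{t'}-\alpha_i^s\le2B$. The claim then follows from Eq.(4) between $t$ and $s$. Dividing by $\|z_i\|^2$ and summing over $i\in g$ gives Eq.(5).

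If $\Delta w_g>\Lambda\ge1$, then $\Delta W_g\ge W_g^{t'}/2$. Hence

$$A^{t'}\ge\Delta\alpha_i\ge\frac{W_g^{t'}}{2B}\min_{t\le s<t'}e^{-(u_i^s)_+}.$$

So some round $s$ of the window has $(u_i^s)_+\ge w_g^{t'}-\Lambda>0$. Eq.(4) between $s$ and $t'$ gives $w_g^{t'}-u_i^{t'}\le\Lambda+\|z_i\|^2r_i$, which yields Eq.(6). $\square$

Fix $T\ge16$, and let $\ell=\xi_T\log T=\log\log T+\zeta\log T\ge1$. Consider the potential

$$V^t=\max_g\psi_g(\theta^t)+\sum_gD_g^t.$$

Both terms are nonnegative. Let $t'$ maximize $V^t$ over $0\le t\le T$. We show that $V^{t'}\le C\ell$. Since $V^0=0$, we may assume $t'\ge1$.

**Step 1: choosing a scale.** Let $\Lambda=C_1\log\log T$. By Lemma A.1 we can fix $C_1$ so that $\Lambda\ge\max\{1,\log(2BA^T)\}$, and so that Lemma 3.5 with $\omega=1/\log T$ gives $\Delta w_g\le\Lambda$. Call a group *stalled* in a window if $\Delta w_g\le\Lambda$. By Lemma A.2, every group, stalled or not, satisfies

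$$D_g^{t'}\le D_g^t+r_g+C\Lambda.\tag{7}$$

Choose $H\ge1$ so that each score changes by at most $H\Delta A$ over any window. Put $\sigma=(c-\rho)/2$ and

$$L_j=(6H/\sigma)^jC_0\ell,\qquad j=0,\dots,k-1,$$

where $C_0\ge nB$ is a large constant chosen after $C_1$. The $k$ intervals $(\sigma L_j,6HL_j]$ are disjoint. At most $k-1$ of the gaps $\max_h\psi_h(\theta^{t'})-\psi_g(\theta^{t'})$ are positive. Hence for some $L=L_j$, every gap is either at most $\sigma L$ or larger than $6HL$. Let $S$ be the nonempty set of groups whose gap is at most $\sigma L$.

If $A^{t'}<L$, then Eq.(7) on $[0,t']$ gives $V^{t'}\le HL+\rho L+C\Lambda\le C\ell$, as required. Otherwise let $t$ be the last round with $A^{t'}-A^t\ge L$. On $[t,t']$ we have $L\le\Delta A\le2L$.

**Step 2: no group in $S$ is stalled.** Suppose $g\in S$ is stalled. By the definition of $S$ and Eq.(3),

$$\max_h\psi_h(\theta^{t'})\le\sigma L+\psi_g(\theta^t)+\Delta A_g-c\,\Delta A.$$

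Using Eq.(5) for $g$ and Eq.(7) for the other groups,

$$\sum_hD_h^{t'}\le\sum_hD_h^t+\rho\,\Delta A-\Delta A_g+C\Lambda.$$

On adding these, $\Delta A_g$ cancels and we get $V^{t'}\le V^t-\sigma L+C\Lambda$. This $C$ does not depend on $C_0$. For large $C_0$ we obtain $V^{t'}<V^t$, which contradicts the choice of $t'$.

**Step 3: $S$ contains every group.** Suppose not. For $g\in S$, $h\notin S$ and $t<s\le t'$,

$$\psi_g(\theta^s)-\psi_h(\theta^s)\ge6HL-\sigma L-4HL\ge L.$$

By Assumption 3.2(i) and Lemma A.1, for large $C_0$,

$$\hat\epsilon_h^{\,s}-\hat\epsilon_g^{\,s}\ge\frac{L}{\kappa\|\theta^s\|}-2\zeta\ge\frac{2\ell}{\log T}-2\zeta\ge\frac1{\log T}.$$

Lemma 3.5 now gives a stalled group in $S$, which contradicts Step 2.

**Step 4: conclusion.** All gaps at $t'$ are at most $\sigma L$, and the smallest score is nonpositive. No group is stalled, so Eq.(6) applies to all of them. Hence $V^{t'}\le\sigma L+2\rho L+C\Lambda\le C\ell$.

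Since $\sum_g\lambda_g\psi_g=0$ with all $\lambda_g>0$, we have proved

$$|\psi_g(\theta^t)|\le C\ell,\qquad m_g(\theta^t)\ge w_g^t-C\ell\qquad(0\le t\le T).\tag{8}$$

The first inequality, Assumption 3.2(i) and Lemma A.1 bound the error gap at round $T$ by $C\xi_T$.

For the margins, Eqs.(3) and (8) give $A_g^T\ge cA^T-C\ell$. Eq.(5) on $[0,T]$ then gives $C(1+w_g^T)\ge(c-\rho)A^T-C\ell$. The margin bound follows from Lemma A.1 and the second inequality in Eq.(8). $\square$

### A.5 Proof of Theorem 3.7

Write $m(\theta)=(m_g(\theta))_g$ and $\psi=(\psi_g)_g$, and let $\Pi=\{\pi\in\Gamma:\|\pi\|_1=1\}$.

**Step 1: properties of $\Theta$.** For every $\theta$,

$$\min_{y\in Z(v)}\theta^Ty=v^Tm(\theta).\tag{9}$$

Thus a point $\theta\in Z(v)$ equals $\Theta(v)$ exactly when $\|\theta\|^2=v^Tm(\theta)$. Equivalently, its coefficients are supported on samples that attain their group's margin. These are the KKT conditions for $\theta=\hat\theta(m(\theta))$.

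Let $v,v'\in\Gamma$ and $\tau>0$, and put $\theta_\tau=\Theta(v+\tau v')=\Theta(v)+\tau\Theta(v')$. By Eq.(9), $\theta_\tau^T\Theta(v)\ge v^Tm(\theta_\tau)$ and $\theta_\tau^T\Theta(v')\ge v'^Tm(\theta_\tau)$. Both must be equalities, since $\|\theta_\tau\|^2=(v+\tau v')^Tm(\theta_\tau)$. Letting $\tau\to0$ gives

$$\Theta(v)^T\Theta(v')=v'^Tm(\Theta(v)).\tag{10}$$

Next let $\pi\ne\pi'$ lie in $\Pi$. Extend the segment from $\pi$ through $\pi'$ to its last point $\pi''$ in $\Pi$. Then $\pi''_g=c/2$ for some $g$, and $\pi'=(1-\tau)\pi+\tau\pi''$ with $\tau\in(0,1]$. Linearity and Eq.(3) give $\psi_g(\Theta(\pi'))\le(1-\tau)\psi_g(\Theta(\pi))-\tau c/2$. Therefore

$$\|\pi-\pi'\|_1\le2\tau\le\frac4c\big(\|\psi(\Theta(\pi))\|_\infty+\|\psi(\Theta(\pi'))\|_\infty\big).\tag{11}$$

**Step 2: the iterates track $\Theta$.** Fix $T\ge16$. Let $\ell=\xi_T\log T$ and $L=C_2\ell$, with $C_2>2nB/c$ a large constant. We may assume $A^T\ge L$. Otherwise $\xi_T$ is bounded below by a constant, and the bound in the theorem follows from Lemma A.1.

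Split $[0,T]$ into consecutive windows with $L\le\Delta A\le3L$. On each window, Eqs.(3) and (8) give

$$\Delta A_g\ge c\,\Delta A-C\ell\ge\tfrac c2\Delta A,$$

provided $C_2$ is large. So $\Delta\mathbf A\in\Gamma$, and $\mathbf A^t\in\Gamma$ at all window endpoints.

At these endpoints let $E^t=\theta^t-\Theta(\mathbf A^t)$. On a window $[t,t']$ we have $\Delta E=\Delta\theta-\Theta(\Delta\mathbf A)$. Both terms lie in $Z(\Delta\mathbf A)$, so $\|\Delta E\|\le CL$. Eqs.(9) and (10) give $\Theta(\mathbf A^t)^T\Delta E\ge0$. Margins change by at most $CL$ within the window, so Eq.(9) also gives

$$(\theta^t)^T\Delta E\le\sum_i\Delta\alpha_i\big(u_i^t-m_{g_i}(\theta^t)\big)\le CL^2+\sum_{t\le s<t'}\sum_ia_i^s\big(u_i^s-m_{g_i}(\theta^s)\big).$$

To bound the last sum, fix $s$ and $i\in g$. Let $m=m_g(\theta^s)$, attained by $j\in g$. By Eq.(8), $m_-\le C\ell$. By Eq.(1) and $xe^{-x}\le1$,

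$$a_i^s(u_i^s-m)\le a_i^s(u_i^s-m_+)_++C\ell a_i^s\le BQ_g^se^{-m_+}+C\ell a_i^s\le B^2a_j^s+C\ell a_i^s.$$

The last sum is thus at most $CL^2$, and so $\|E^{t'}\|^2\le\|E^t\|^2+CL^2$. There are at most $A^T/L$ windows, which gives $\|E^T\|^2\le CLA^T$. With $\pi^T=\mathbf A^T/A^T\in\Pi$, Eq.(8) and the Lipschitz property of $\psi$ yield

$$\|\theta^T/A^T-\Theta(\pi^T)\|\le C\sqrt{\xi_T},\qquad\|\psi(\Theta(\pi^T))\|_\infty\le C\sqrt{\xi_T}.\tag{12}$$

Here and in Step 3, the superscript $T$ is the round index.

**Step 3: the limit.** Apply Eq.(12) to any run with $\zeta=0$. A limit point $\pi^*$ of $\pi^T$ satisfies $\psi(\Theta(\pi^*))=0$. By Eq.(11) it is the only such point of $\Pi$, so it does not depend on the run. The classifier $\theta^*=\Theta(\pi^*)$ has equal errors by Assumption 3.2(i). For any run and any $\zeta$, Eqs.(11) and (12) give

$$\|\theta^T/A^T-\theta^*\|\le C\sqrt{\xi_T}.\tag{13}$$

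Theorem 3.4 with $\zeta=0$ shows that $m_g(\theta^*)>0$ for all $g$. Let $m^*=\max_gm_g(\theta^*)$ and $q=m(\theta^*)/m^*$. By Step 1, $\theta^*/m^*=\hat\theta(q)$.

In the last window, $\Delta A_g\ge cL/2>nB$. As in Lemma A.2, updates made while $u_i^s\ge w_g^T$ add at most $nB$ to $A_g$. So some $i\in g$ has $u_i^s<w_g^T$ in that window, and $m_g(\theta^T)\le w_g^T+CL$. Together with Eq.(8),

$$|m_g(\theta^T)-w_g^T|\le C\ell.\tag{14}$$

Finally, $\sum_gW_g^T=T+k$, so $\max_gw_g^T=\log T+O(1)$. Eqs.(13) and (14) then give $|m^*A^T/\log T-1|\le C\sqrt{\xi_T}$. Substituting this back into the same two equations proves the theorem. $\square$

### A.6 Proof of Theorem 5.1

Let $\iota=b/100$ and $e_i=z_i-\mu_{g_i}$. Gaussian and Bernstein tail bounds, with a union bound, show that with probability at least $1-\delta$ all $|\mu^Te_i|$ and $|\nu_g^Te_i|$ are $O(M\sqrt{\log(n/\delta)})$, and all $|e_i^Te_j-d\mathbf 1[i=j]|$ are $O(\sqrt{d\log(n/\delta)})$. For large $C_b$ this implies

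$$|\mu^Te_i|,\ |\nu_g^Te_i|\le\iota M^2,\qquad z_i^Tz_j=d(I+N)_{ij}\ \text{ with }\ |N_{ij}|\le\iota/n.$$

We work on this event. The $z_i$ are then linearly independent, and hence separable.

**The assumptions.** Take $\psi_g(\theta)=\nu_g^T\theta/(3M^2)$ and $c=b/6$. We have $\epsilon_g(\theta)=\Phi(-\mu_g^T\theta/\|\theta\|)$, and $\Phi$ is bi-Lipschitz on $[-M,M]$. This gives Assumption 3.2(i). Part (ii) holds because $\nu_g^Tz_i\le-bM^2/2$ for $i\notin g$, and $\nu_g^Tz_i\le2M^2$ for $i\in g$. Assumption 3.3 holds because $\rho\le2\iota<c$.

For Assumption 3.6, let $P$ be the projection of $\mathbb R^n$ that subtracts group means. For $v\in\mathbb R^k$ let $\bar\alpha_i=v_{g_i}/n_{g_i}$. Since $\|PN\alpha\|_\infty\le2\iota\|\alpha\|_1/n$, the equation $\alpha=\bar\alpha-PN\alpha$ has a unique solution $\alpha(v)$. It is linear in $v$, has group sums $v$, and satisfies

$$\|\alpha(v)\|_1\le2\|v\|_1,\qquad|\alpha_i(v)-\bar\alpha_i|\le4\iota\|v\|_1/n.\tag{15}$$

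Moreover $P(I+N)\alpha(v)=0$, so $\sum_i\alpha_i(v)z_i$ has constant margins within each group. For $v\in\Gamma$, Eq.(15) and $c/2>4\iota$ give $\alpha(v)\ge0$. By Step 1 of A.5, $\Theta(v)=\sum_i\alpha_i(v)z_i$, which is linear in $v$.

**Part (a).** The equation $\psi(\theta^*)=0$ says that $\nu_g^T\theta^*=0$ for all $g$. Since $\theta^*$ is a convex combination of the $z_i$, we have $\mu_g^T\theta^*=\mu^T\theta^*\ge\|\mu\|^2/2$. Since $\theta^*$ has least norm in $Z(\pi^*)$, comparison with $\sum_i\bar\alpha_iz_i$ gives

$$\|\theta^*\|^2\le d\Big(\sum_g\frac{(\pi_g^*)^2}{n_g}+\frac\iota n\Big)\le\frac{2d}{n_{\min}}.$$

The error bound follows.

**Part (b).** Rescale $\hat\theta(Q)$ to $\theta=\sum_i\alpha_iz_i$ with $\alpha\ge0$ and $\|\alpha\|_1=1$, and let $\pi$ be the group sums of $\alpha$. The KKT conditions give $\theta=\Theta(\pi)$. Let $\tau=\min_h\pi_h/\pi_h^*\in[0,1]$, attained at $g$. By Eq.(9),

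$$\theta^T\theta^*\ge\pi^Tm(\theta^*)\ge\tau\|\theta^*\|^2,\qquad\text{so}\qquad\|\theta\|\ge\tau\|\theta^*\|.$$

Let $\beta=\alpha-\tau\alpha(\pi^*)$. Its group sums are nonnegative, add up to $1-\tau$, and vanish at $g$. We claim that $\|\beta\|_1\le3(1-\tau)$.

- If $\tau<1/2$, this follows from $\|\beta\|_1\le1+\tau$.
- If $\tau\ge1/2$, note that Eq.(3) and $\psi(\theta^*)=0$ give $\pi_h^*\ge c$ for all $h$. So $\pi\in\Gamma$, and $\alpha=\alpha(\pi)$ by linear independence. Then $\beta=\alpha(\pi-\tau\pi^*)$ and Eq.(15) applies.

It follows that

$$\mu_g^T(\theta-\tau\theta^*)\le-bM^2(1-\tau)+2\iota M^2\|\beta\|_1\le0.$$

Since $\mu_g^T\theta^*>0$, we get $\mu_g^T\theta/\|\theta\|\le\mu_g^T\theta^*/\|\theta^*\|$. Thus $\epsilon_g(\theta)\ge\epsilon_g(\theta^*)=\max_h\epsilon_h(\theta^*)$.

**Part (c).** Apply the construction of $\alpha(v)$ with all samples in one group. It shows that $\hat\theta(\mathbf 1)$ is a positive multiple of $\theta=\sum_i\alpha_iz_i$, where $\sum_i\alpha_i=1$, $|\alpha_i-1/n|\le4\iota/n$ and $\|\theta\|^2\le2d/n$. The coefficients of group $g$ sum to some $p\le(1+4\iota)b/4$. Hence

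$$\mu_g^T\theta\le M^2\big(p-b(1-p)+2\iota\big)\le-bM^2/4,$$

and $\epsilon_g(\theta)\ge\Phi\big(bM^2\sqrt{n/(32d)}\big)$. $\square$
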